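# Complexity of Model Checking for Structural Fragments of Modal Dependence Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checking for modal dependence logic (MDL) is NP-complete, and Ebbing and Lohmann classified almost all fragments obtained by forbidding operators. We study all *structural* fragments. These are defined by an arbitrary condition on the *skeleton* of a formula, the tree that remains when its plain modal subformulae and the names of its propositions are erased.

We define a width $w$ of skeletons by an explicit recursion and show that model checking takes time $2^{O(w)}$ times a polynomial. Conversely, every single skeleton of width $w$ encodes all 3SAT instances with $\lfloor w/82\rfloor$ variables and clauses. Under a non-uniform exponential time hypothesis, a structural fragment is therefore in P if and only if its width is at most logarithmic in the size of the skeleton. Without any hypothesis, logarithmic width is equivalent to having a polynomial translation into one explicit tractable fragment.

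If the skeletons of a structural fragment form a regular tree language, then its model checking problem is in P or NP-complete. The criterion is decidable and consists of six families of forbidden patterns.

**ACM Subject Classifiers:** F.1.3 Complexity measures and classes; F.4.1 Modal logic; D.2.4 Model checking

## 1 Introduction

Modal dependence logic, due to Väänänen [Vää08], speaks about sets of worlds, called *teams*. Its atom ${=}(p_1,\dots,p_k,q)$ says that within the team $q$ is a function of $p_1,\dots,p_k$. Its disjunction $\vee$ divides the team between the disjuncts. Sevenster [Sev09] added the classical disjunction, here written $\sqcup$, which asks that the whole team satisfy one disjunct.

Ebbing and Lohmann [EL12] proved that model checking for this logic is NP-complete. They then went through the subsets of its operators with two aims: to find an expressive fragment with efficient algorithms, and to locate the sources of hardness. Müller and Vollmer [MV13] continued with arbitrary Boolean connectives, and Mahmood and Meier [MM19] studied a list of parameters in the propositional case.

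Forbidding operators is a coarse tool, because hardness depends on how they are nested. In the first-order setting Jarmo Kontinen [Kon13] showed that a disjunction of two dependence atoms reduces to 2SAT, while three atoms can be NP-complete. Durand et al. [DKRV15] derived a sufficient condition for tractability, disjunction-width at most two, and Fröhlich et al. [FKM25] classified the disjunctions of two atoms.

In this paper we allow any restriction on the nesting of operators and on the arities of atoms. We only require that a fragment leave the use of plain modal logic free, as disjunction-width does for first-order logic. We call such fragments *structural*. The question is modelled on the structural classifications of database queries by Grohe [Gro07] and Chen [Che17]. We know of no earlier classification of this kind for team semantics.

It turns out that one number, the width $w$, answers both questions of Ebbing and Lohmann for these fragments. Every formula translates into a tractable *core* fragment with blow-up $2^{O(w)}$ (Theorem 3.3). For each individual skeleton this is optimal, up to the constant in the exponent and polynomial factors. This holds unconditionally for translations into the core (Theorem 5.5), and for arbitrary algorithms under a non-uniform exponential time hypothesis (Theorems 5.3 and 5.6). For regular sets of skeletons, all hardness comes from six families of patterns (Theorem 6.4). Table 1 lists the results.

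| Set of skeletons | Model checking | Polynomial translation into the core | Reference |
|---|---|---|---|
| width $O(\log\text{size})$ | in P | yes | Theorem 5.6 |
| any other set | not in P, under non-uniform ETH | no | Theorem 5.6 |
| regular, with patterns of bounded order | in P | yes | Theorem 6.4 |
| any other regular set | NP-complete | no | Theorem 6.4 |

*Table 1: Classification of structural fragments of MDL*

For skeletons without modalities our hard instances are propositional, so the results also hold for propositional dependence logic with $\sqcup$. Fragments that forbid plain conjuncts or disjuncts are not structural, and our lower bounds do not apply to them. This includes the two cases left open in [EL12]. Proposition 6.5 shows that, under the exponential time hypothesis, the dichotomy fails for grammar-defined fragments that are not structural.

## 2 Modal dependence logic and width

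**Definition 2.1** (MDL). Formulae are given by
$$\varphi::=\top\mid\bot\mid p\mid\neg p\mid{=}(p_1,\dots,p_k,q)\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\sqcup\varphi\mid\Box\varphi\mid\Diamond\varphi .$$
The *arity* of the dependence atom is $k\ge0$. In a Kripke structure $(S,R,\pi)$, a team $T\subseteq S$ satisfies

- a literal or constant iff it is true at all worlds of $T$;
- ${=}(p_1,\dots,p_k,q)$ iff any two worlds of $T$ that agree on $p_1,\dots,p_k$ agree on $q$;
- $\varphi\wedge\psi$ iff it satisfies both, and $\varphi\sqcup\psi$ iff it satisfies at least one;
- $\varphi\vee\psi$ iff $T=T_1\cup T_2$ with $T_1\models\varphi$ and $T_2\models\psi$;
- $\Box\varphi$ iff the set $R(T)$ of all successors satisfies $\varphi$;
- $\Diamond\varphi$ iff some team satisfying $\varphi$ contains a successor of every world of $T$.

The negated dependence atoms of [EL12] are equivalent to $\bot$ and are omitted.

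A formula is *plain* if it contains neither $\sqcup$ nor dependence atoms. The letters $\alpha,\beta$ always denote plain formulae. We use the following standard facts. The empty team satisfies every formula, and truth passes to subteams. A team satisfies $\alpha$ iff all its worlds do. Hence $T\models\alpha\vee\varphi$ iff the worlds of $T$ that falsify $\alpha$ form a team satisfying $\varphi$. Finally, $\wedge,\vee,\Box,\Diamond$ distribute over $\sqcup$.

**Definition 2.2** (Skeleton). The skeleton of a plain formula is a leaf $\bullet$, and that of a dependence atom of arity $k$ is a leaf $\mathsf d_k$. A conjunction or $\vee$-disjunction of $\varphi$ with a plain formula has the same skeleton as $\varphi$. In all other cases the skeleton consists of the main operator and the skeletons of its arguments.

A set $\Sigma$ of skeletons defines the *structural fragment* $\mathrm{MDL}[\Sigma]$ of all formulae with skeleton in $\Sigma$. Its model checking problem $\mathrm{MC}(\Sigma)$ asks, given a finite structure, a team $T$ and $\varphi\in\mathrm{MDL}[\Sigma]$, whether $T\models\varphi$.

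Thus $\bullet$ occurs only as a whole skeleton or as a child of $\sqcup$. We identify a node with its subtree. The size $|\sigma|$ is the number of nodes, where $\mathsf d_k$ counts $k+2$. Two nodes are *joined by* an operator if neither lies below the other and their lowest common ancestor carries that operator. Logarithms are binary.

The three numbers defined next count the cases needed to make a formula plain ($D$), to make it checkable on pairs of worlds ($K$), and to make it tractable ($C$).

**Definition 2.3** (Width). Put $D(\bullet)=1$ and $D(\mathsf d_k)=2^{2^k}$, and extend $D$ by the table below. A skeleton is *basic* if it is a leaf or has $D\le2$. Basic skeletons have $K=C=1$. For all others, $K$ and $C$ are given by the table.

At a $\vee$-node, $\lambda$ denotes the child with smaller $D$ (the left one in case of a tie). It is called *light*, and the other child $\eta$ is *heavy*.

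| skeleton | $D$ | $K$ | $C$ |
|---|---|---|---|
| $\sigma\sqcup\tau$ | $D(\sigma)+D(\tau)$ | $K(\sigma)+K(\tau)$ | $\max\{C(\sigma),C(\tau)\}$ |
| $\sigma\wedge\tau$ | $D(\sigma)D(\tau)$ | $K(\sigma)K(\tau)$ | $\max\{C(\sigma),C(\tau)\}$ |
| $\lambda\vee\eta$ | $D(\lambda)D(\eta)$ | $D(\lambda)K(\eta)$ | $\min\{D(\lambda)C(\eta),\,K(\lambda)K(\eta)\}$ |
| $\Box\sigma$ | $D(\sigma)$ | $K(\sigma)$ | $C(\sigma)$ |
| $\Diamond\sigma$ | $D(\sigma)$ | $D(\sigma)$ | $D(\sigma)$ |

The *width* is $w(\sigma)=\log C(\sigma)$. A formula inherits these numbers from its skeleton.

The recursion for $D$ is essentially the estimate of the upper dimension by Hella et al. [HLSV14].

**Example 2.4.** Write $\mathsf c=\bullet\sqcup\bullet$, and let $\sigma^{\wedge n}$ and $\sigma^{\vee n}$ be the conjunction and the disjunction of $n$ copies of $\sigma$.

- $\Diamond\mathsf d_k$ has width $2^k$ for $k\ge1$.
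- $\mathsf d_j\vee(\mathsf d_k\vee\mathsf d_l)$ has width $2^j$ for $j\le k\le l$.
- $\mathsf c^{\wedge j}\vee\mathsf c^{\wedge n}$ has width $0$.
- $\mathsf c^{\wedge j}\vee(\bullet\sqcup\bullet\sqcup\bullet)^{\wedge n}$ has width $\min\{j,n\log3\}$.

**Lemma 2.5.**

1. *$K\le D$, and neither $D$ nor $K$ decreases from a child to its parent.*
2. *Let $B\ge3$. The values $D,K,C$ truncated at $B$ depend on the leaves only through $\min\{D,B\}$. They can be computed in time polynomial in $|\sigma|+\log B$.*

*Proof.* The first item follows by induction from the table. For the second, truncation commutes with sums, products, minima and maxima of positive integers, and it preserves the test $D\le2$. It hides which child of a $\vee$-node is light only when both have $D\ge B$. Then $D(\lambda)K(\eta)$ and $D(\lambda)C(\eta)$ are at least $B$ either way. ∎

## 3 Fragments of small width

We start with the fragment into which everything will be translated.

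**Definition 3.1** (Core). Up to the order of arguments, *Krom formulae* $\kappa$ and *core formulae* $\chi$ are given by
$$\kappa::=\alpha\mid\alpha\sqcup\beta\mid{=}(p_1,\dots,p_k,q)\mid\kappa\wedge\kappa\mid\alpha\vee\kappa\mid\Box\kappa,$$
$$\chi::=\kappa\mid\kappa\vee\kappa\mid\alpha\vee\chi\mid\chi\wedge\chi\mid\chi\sqcup\chi\mid\Box\chi .$$

Core formulae have width $0$. Their tractability combines the top-down algorithm of [EL12] with the reduction to 2SAT from [Kon13].

**Proposition 3.2.** *Model checking for core formulae is in P.*

*Proof.* Plain formulae and dependence atoms are checked directly. Each of $\wedge$, $\sqcup$, $\Box$ and $\alpha\vee\cdot$ needs one recursive call per argument, on a team computable in polynomial time. This covers all Krom formulae and leaves only $\kappa\vee\kappa'$.

If a team falsifies a Krom formula, then so does a subteam of at most two worlds. This is clear for $\alpha$, for $\alpha\sqcup\beta$ and for atoms, and it is preserved by $\wedge$ and $\alpha\vee\cdot$. It is preserved by $\Box$ because two worlds of $R(T)$ are successors of at most two worlds of $T$.

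Take a variable $x_s$ for each world. For all $s,t\in T$, possibly equal, add the clause $\neg x_s\vee\neg x_t$ if $\{s,t\}\not\models\kappa$, and the clause $x_s\vee x_t$ if $\{s,t\}\not\models\kappa'$. This 2CNF is satisfiable iff $T\models\kappa\vee\kappa'$. ∎

**Theorem 3.3.** *Every formula $\varphi$ has an equivalent core formula of length $O(C(\varphi)^2|\varphi|)$, computable in time polynomial in this bound. Hence model checking takes time $2^{O(w(\varphi))}N^{O(1)}$ on inputs of size $N$.*

*Proof.* We show by induction that $\varphi$ is equivalent to

- (a) a $\sqcup$-disjunction of $D$ plain formulae, each of length $O(D|\varphi|)$;
- (b) a $\sqcup$-disjunction of $K$ Krom formulae, each of length $O(K|\varphi|)$;
- (c) a core formula of length $O(C^2|\varphi|)$.

Plain conjuncts and $\vee$-disjuncts are distributed over $\sqcup$ in (a) and (b), and are left in place in (c).

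For (a), an atom is the $\sqcup$-disjunction, over all Boolean functions $f$, of the truth table of $q\leftrightarrow f(p_1,\dots,p_k)$. The other cases follow by distributivity.

If the skeleton is basic, then $\varphi$ is Krom already or becomes Krom by (a). This gives (b) and (c). Assume now that it is not basic.

For (b), apply (a) to the argument of $\Diamond$ and to the light argument of $\vee$. Apply (b) to all other arguments, and distribute.

For (c), apply (c) to the arguments of $\wedge,\sqcup,\Box$, and apply (a) to a formula starting with $\Diamond$. Let $\psi\vee\theta$ have light argument $\psi$. It is equivalent to $\bigsqcup_i(\alpha_i\vee\chi)$, by (a) for $\psi$ and (c) for $\theta$. It is also equivalent to $\bigsqcup_{i,j}(\kappa_i\vee\kappa'_j)$, by (b) for both. Choose the form that attains the minimum in the definition of $C$. For a large enough constant $h$, its length is at most
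$$D(\psi)\big(hD(\psi)|\psi|+hC(\theta)^2|\theta|+2\big)\quad\text{or}\quad K(\psi)K(\theta)\big(hK(\psi)|\psi|+hK(\theta)|\theta|+2\big),$$
respectively, and hence at most $hC^2|\varphi|$.

All choices are determined by values truncated at some $B>C(\varphi)$, and such a $B$ is found by doubling. ∎

This contains the polynomial bounds of [EL12, Theorems 3.6 and 5.3]. In the first the width is $0$, and in the second $D$ is linear in $|\varphi|$.

## 4 Encoding variables in skeletons

For the lower bound we must extract many independent variables from an arbitrary skeleton. We will obtain $\Omega(\log D)$ two-valued variables and $\Omega(\log K)$ three-valued ones.

**Definition 4.1** (Realization). For a finite set $U$, consider the frame with worlds $U\times\{0,1,2,3\}$. The *root* $(u,0)$ sees all four worlds $(u,j)$, which form the *fork* of $u$. Every other world sees only itself.

Let $(A_u)_{u\in U}$ be a family of subsets, called *tests*, of a nonempty finite set $\Omega$. A skeleton $\sigma$ *realizes* the family if there are a formula $\varphi$ with skeleton $\sigma$ and a labeling of the frame such that, for all $V\subseteq U$,
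$$V\times\{0\}\models\varphi\quad\text{iff}\quad\text{some point of }\Omega\text{ lies in all }A_u\text{ with }u\in V.$$
The realization is *uniform* if the labeling is constant on each fork.

Realizability depends only on which subfamilies have a common point. By (a) in the proof of Theorem 3.3, truth in a team depends only on the bisimulation types occurring in it. We use both facts freely.

**Lemma 4.2.** *The following rules hold, and rules 1–5 preserve uniformity.*

1. *In a realized family, tests may be deleted or repeated, and the tests $\emptyset$ and $\Omega$ may be added. Every skeleton uniformly realizes every family on a one-point set.*
2. *If $\Omega=\Omega_1\cup\Omega_2$ and $\sigma_i$ realizes $(A_u\cap\Omega_i)$ on $\Omega_i$, then $\sigma_1\sqcup\sigma_2$ realizes $(A_u)$.*
3. *Let $\sigma_1$ realize $(A_u)$ on $\Omega_1$ and $\sigma_2$ realize $(B_u)$ on $\Omega_2$. On $\Omega_1\times\Omega_2$, the skeleton $\sigma_1\wedge\sigma_2$ realizes the tests "$x\in A_u$ and $y\in B_u$", and $\sigma_1\vee\sigma_2$ realizes the tests "$x\in A_u$ or $y\in B_u$".*
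4. *A skeleton realizes every family that one of its subtrees realizes.*
5. *$\mathsf d_k$ uniformly realizes the literals of $2^k$ Boolean variables.*
6. *If $\sigma$ realizes $(A_u)$ uniformly, then $\Diamond\sigma$ realizes every family of unions $A_a\cup A_b\cup A_c$.*

*Proof.* 1. Delete or copy forks. To add trivial tests, use $t\vee(g\wedge\varphi)$ with fresh $t,g$. Here $g$ holds exactly on the old forks and $t$ exactly on the new forks for $\Omega$. With no old forks and an arbitrary $\varphi$, this gives the second statement.

2 and 3. Rename the propositions of the two realizations apart and superimpose the labelings. The claims are then the semantic clauses for $\sqcup$, $\wedge$ and $\vee$.

4. Move up one node at a time. At a binary node take any formula $\psi$ for the other child. Use $\top\vee\psi$ under $\wedge$, and $\bot\wedge\psi$ under $\vee$ or $\sqcup$. At a modality, a uniform realization needs no change, since the worlds of a fork are bisimilar. Otherwise let a fresh $e$ hold exactly at the roots, and use $\Box(\neg e\vee\varphi)$ or $\Diamond(e\wedge\varphi)$.

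5. Index the variables by $a\in\{0,1\}^k$. On the fork for "$x_a=b$", give $p_1,\dots,p_k$ the values $a$ and give $q$ the value $b$.

6. Label the three non-root worlds of a new fork like the old forks of $a,b,c$. With $e$ as above, use $\Diamond(\neg e\wedge\varphi)$. It holds iff one can select a member of each union so that the selected tests have a common point. ∎

The next lemma combines realizations located at different nodes.

**Lemma 4.3.** *Let $v_1,\dots,v_s$ be nodes of $\sigma$, any two joined by $\wedge$ or $\vee$. Let $v_i$ realize a family $\mathcal A_i$ on $\Omega_i$. Then $\sigma$ realizes on $\prod_i\Omega_i$ every family of tests of the form*
$$\bigvee_{i\in I}x_i\in A_i\qquad(A_i\in\mathcal A_i),$$
*where the nodes $v_i$ with $i\in I$ are pairwise joined by $\vee$. Uniformity is preserved.*

*Proof.* Use induction on $\sigma$. If the root is some $v_i$, apply rule 1. If all $v_i$ lie in one child, apply rule 4. Otherwise the root is $\vee$ or $\wedge$, and we apply rule 3. At $\vee$, divide each test into its two halves, an empty half being the test $\emptyset$. At $\wedge$, each test concerns only one child, and we pair it with the always true test on the other. ∎

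Let $[r]=\{0,\dots,r-1\}$. The *standard tests* on $[r]^n$ are "$x_i\ne a$". We say that $\sigma$ *has $n$ bits* if it uniformly realizes the standard tests on $[2]^n$. It *has $n$ trits* if it realizes those on $[3]^n$.

Two bits $x,y$ yield a trit whenever their disjunction is available. Indeed, among the tests
$$x=0,\qquad y=0,\qquad x=1\text{ or }y=1\tag{1}$$
any two have a common point, but all three do not. Disjoint pairs of bits yield independent trits.

Counting whole variables is too coarse for an induction, since a long chain of $\sqcup$-nodes gains only a fraction of a variable at each step. We therefore count points instead.

**Definition 4.4** (Capacity). Let $r\in\{2,3\}$. A *block of dimension $d$* in $[r]^n$ is a set $\{z\}\times[r]^d$ with $z\in[r]^{n-d}$. A skeleton has *$r$-capacity* $N$ if there is a list $d_1,\dots,d_s$ with $\sum_j r^{d_j}=N$ and the following property. For all $n$ and all blocks $Q_1,\dots,Q_s\subseteq[r]^n$ of these dimensions, possibly overlapping, it uniformly realizes the standard tests restricted to $\bigcup_jQ_j$.

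Let $N^{\downarrow}$ be the largest power of $r$ not exceeding $N$.

**Lemma 4.5.**

1. *A skeleton of capacity $N$ uniformly realizes the standard tests on $[r]^n$, where $r^n=N^\downarrow$.*
2. *If $\sigma,\tau$ have capacities $M,N$, then $\sigma\sqcup\tau$ has capacity $M+N$. Their conjunction and their $\vee$-disjunction, in either order, have capacity $M^\downarrow N$.*
3. *A skeleton inherits the capacities of its subtrees. Every skeleton has capacity $1$, and every skeleton other than $\bullet$ has capacity $2$.*

*Proof.* 1. As in the proof of Kraft's inequality, sort the dimensions decreasingly. Lay intervals of lengths $r^{d_j}$ end to end in the lexicographic order of $[r]^n$, wrapping around at the end. Each starts at a multiple of its length and so is a block. Together they cover $[r]^n$.

2. For $\sqcup$, concatenate the lists and apply rule 2. For $\wedge$ and $\vee$, let $r^d=M^\downarrow$ and add $d$ to every entry in the list of $\tau$. A union of blocks of the new dimensions has the form $Q\times[r]^d$, where $Q$ is a union of blocks of the old dimensions. Now $\tau$ realizes the tests on $Q$, and by item 1, $\sigma$ realizes those on $[r]^d$. Apply Lemma 4.3.

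3. Inheritance is rule 4, and capacity $1$ is rule 1. A skeleton other than $\bullet$ has a $\sqcup$-node or an atom. A $\sqcup$-node has capacity $1+1$. An atom admits the list $0,0$, because on two points every test is trivial or behaves like a literal of one variable. ∎

The rounding in item 2 can occur at every node. To see that it costs only a constant factor in the exponent, define
$$f_r(N)=\begin{cases}1&N<r,\\2&N=r,\\(N/r)^4&N>r.\end{cases}$$
For positive integers $M\le N$ we have
$$f_r(N)\le(N^\downarrow)^4,\tag{2}$$
$$f_r(M)+f_r(N)\le f_r(M+N)\quad\text{if }M+N\ge r,\tag{3}$$
$$f_r(M)f_r(N)\le f_r(M^\downarrow N).\tag{4}$$

Inequality (2) is immediate for $N\le r$ and otherwise follows from $N/r<N^\downarrow$.

For (3) there are four cases. If $M+N=r$, both sides equal $2$. If $N\le r<M+N$, the left side is at most $3<(4/3)^4$, except for $M=N=r$, where we have $4\le16$. If $M\le r<N$, use $f_r(N+1)-f_r(N)\ge(5/3)^4-(4/3)^4>2$. If $r<M$, use $M^4+N^4\le(M+N)^4$.

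Inequality (4) is trivial for $M<r$ and follows from (2) for $N>r$. For $M=N=r$ it reads $4\le r^4$.

**Lemma 4.6.** *Every skeleton $\sigma$ has a 2-capacity $N$ with $D(\sigma)\le f_2(N)$. It has $\lfloor\log N\rfloor\ge\frac14\log D(\sigma)$ bits.*

*Proof.* A leaf has capacity $N=D$ by rules 1 and 5, and $N\le f_2(N)$. The induction step follows from Lemma 4.5, using (3) at $\sqcup$ and (4) at $\wedge$ and $\vee$. The second statement follows from Lemma 4.5(1) and (2). ∎

**Lemma 4.7.** *Every skeleton $\sigma$ has at least $\frac1{31}\log K(\sigma)$ trits.*

*Proof.* We bound $K$ by a product of two numbers. Put $G=L=1$ on basic skeletons, and otherwise use the following table.

| | $\sigma\sqcup\tau$ | $\sigma\wedge\tau$ | $\lambda\vee\eta$ | $\Box\sigma$ | $\Diamond\sigma$ |
|---|---|---|---|---|---|
| $G$ | $G(\sigma)+G(\tau)$ | $G(\sigma)G(\tau)$ | $G(\eta)$ | $G(\sigma)$ | $1$ |
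| $L$ | $\max\{L(\sigma),L(\tau)\}$ | $L(\sigma)L(\tau)$ | $D(\lambda)L(\eta)$ | $L(\sigma)$ | $D(\sigma)$ |

By induction $K\le GL$.

To unfold $L$, descend from the root. Enter both children of $\wedge$, the heavy child of $\vee$, the child of $\Box$, and one child of $\sqcup$ with maximal $L$. Stop at basic nodes and at $\Diamond$-nodes. Let $X$ be the set of $\vee$-nodes visited and $Y$ the set of non-basic $\Diamond$-nodes visited. Write $\lambda_v$ for the light child of $v$. Then
$$\log K(\sigma)\le\log G(\sigma)+\sum_{v\in X}\log D(\lambda_v)+\sum_{v\in Y}\log D(v).\tag{5}$$
We give three separate constructions. They yield at least $\frac17$, $\frac1{12}$ and $\frac1{12}$ of the three terms of (5) in trits, respectively. The best of them proves the lemma.

*First term.* We claim that every skeleton has a 3-capacity $N$ with $G\le f_3(N)$, and with $N\ge2$ unless the skeleton is $\bullet$. At basic nodes and $\Diamond$-nodes this is Lemma 4.5(3). At $\Box$ and $\vee$ it is inherited. At $\wedge$ use (4). A non-basic $\sqcup$-node has a child other than $\bullet$, so the two capacities add up to at least $3$ and (3) applies. This proves the claim.

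By Lemma 4.5(1) and (2) we get $t$ trits with $G(\sigma)\le3^{4t}\le2^{7t}$.

*Second term.* For $v\in X$ put $b_v=\lceil\frac14\log D(\lambda_v)\rceil$, and let $b=\sum_v b_v$. By Lemma 4.6, both children of $v$ have $b_v$ bits. For distinct $u,v\in X$, the nodes $\lambda_u,\lambda_v$ are joined by $\vee$ if one of $u,v$ lies below the other. Otherwise they are joined by $\wedge$.

Among the $b$ bits of the light children, choose a maximal set of disjoint pairs such that the two bits of each pair belong to nodes joined by $\vee$. If there are at least $b/3$ pairs, Lemma 4.3 and (1) give at least $b/3$ trits.

Otherwise more than $b/3$ bits are unpaired. By maximality, the nodes $v\in X$ whose light child has an unpaired bit are pairwise joined by $\wedge$. Discard the old pairs. At each of these $v$, pair the $b_v$ bits of the light child with $b_v$ bits of the heavy child. This again gives at least $b/3$ trits.

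*Third term.* Let $v=\Diamond\tau\in Y$ and take the 2-capacity $N$ of $\tau$ from Lemma 4.6. Since $D(\tau)\ge3$, we have $N\ge3$. Put $n=\lfloor\log N\rfloor$.

If $n\ge2$, rule 6 and (1) give $\lfloor n/2\rfloor\ge n/3$ trits. If $n=1$, then $N=3$, and the blocks can be placed so that their union is $\{00,01,10\}$. On this set the tests (1) still form a trit, and rule 6 applies.

In both cases $v$ has at least $n/3\ge\frac1{12}\log D(v)$ trits. The nodes of $Y$ are pairwise joined by $\wedge$, so their trits add up by Lemma 4.3. ∎

These proofs are constructive. Tests are handled as clauses, unions of blocks as lists of length at most $2|\sigma|$, and each construction recurses at most once into each child. The formula and the labeling are therefore computable in time polynomial in $|\sigma|$, $\log D(\sigma)$ and the number of tests.

## 5 Fragments of large width

We now turn bits and trits into instances of 3SAT. A *3CNF of size $m$* is a conjunction $E_1\wedge\dots\wedge E_m$ over $x_1,\dots,x_m$ in which each clause has three literals, not necessarily distinct.

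**Definition 5.1.** An *$m$-configuration* in a skeleton is one of the following:

- (H1) a node $\Diamond\tau$ with $D(\tau)\ge2^{4m}$;
- (H2) a $\vee$-node with children $\tau,\tau'$, in either order, such that $K(\tau)\ge2^{31m}$ and $D(\tau')\ge2^{4m}$;
- (H3) nodes pairwise joined by $\vee$, divided into three groups, such that the product of the values $D$ in each group is at least $2^{4m}$.

The reduction for (H1) abstracts [EL12, Theorem 3.3], and that for (H2) abstracts the one for three atoms in [Kon13].

**Lemma 5.2.** *Suppose we are given a skeleton $\sigma$, an $m$-configuration in it, and a 3CNF of size $m$. In time polynomial in $|\sigma|+m$ one can compute a formula $\varphi$ with skeleton $\sigma$, a structure with at most $20m$ worlds, and teams $T_0,\dots,T_m$ such that for all $J\subseteq\{1,\dots,m\}$*
$$T_0\cup\bigcup_{j\in J}T_j\models\varphi\quad\text{iff}\quad\bigwedge_{j\in J}E_j\text{ is satisfiable.}$$

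*Proof.* Let $k_0$ be least with $2^{k_0}\ge31m$, and lower all larger arities to $k_0$. By Lemma 2.5(2) the configuration survives, and now $\log D(\sigma)=O(m|\sigma|)$. At the end we restore the arities with arguments that are false everywhere.

In each case we realize at most $5m$ tests. The team $T_j$ consists of the roots for the tests belonging to $E_j$, and $T_0$ consists of the remaining roots.

(H1) By Lemma 4.6, $\tau$ has $m$ bits. By rule 6, $\Diamond\tau$ realizes the clauses $E_j$, and by rule 4 so does $\sigma$.

(H2) By Lemmas 4.6 and 4.7, $\tau'$ has bits $x_1,\dots,x_m$ and $\tau$ has trits $y_1,\dots,y_m$. For $E_j=l_0\vee l_1\vee l_2$, use Lemma 4.3 to realize the three tests "$y_j\ne a$ or $l_a$" with $a\in[3]$. Some value of $y_j$ passes all three iff $E_j$ is true.

(H3) Each group supplies $m$ bits. Call them $x_i$, $y_i$ and $z_i$, respectively. By Lemma 4.3 we can realize all clauses with at most one literal from each group. Use $4m$ such clauses to state $x_i=y_i=z_i$. Write each $E_j$ with its first literal over $x$, its second over $y$ and its third over $z$. ∎

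Now we can show that every skeleton is as hard as its width indicates.

**Theorem 5.3.** *If $m\ge1$ and $w(\sigma)\ge82m$, then $\sigma$ has an $m$-configuration. Given such a $\sigma$, every 3CNF of size $m$ can be transformed, in time polynomial in $|\sigma|+m$, into an equivalent model checking instance whose formula has skeleton $\sigma$.*

*Proof.* We walk down from the root and collect light children of $\vee$-nodes. Let $P$ be the product of their values $D$, and let $\tau$ be the current node. We maintain $P\cdot C(\tau)\ge2^{82m}$. While $P<2^{20m}$ we have $C(\tau)>2^{62m}$, so $\tau$ is not basic, and we proceed as follows.

- At $\wedge$, $\sqcup$ or $\Box$, move to a child with the same value of $C$.
- At $\Diamond$ we have found (H1).
- At $\vee$ with $D(\lambda)\ge2^{4m}$, both children have $D\ge2^{4m}$. Since $K(\lambda)K(\eta)\ge C(\tau)>2^{62m}$, we have found (H2).
- At $\vee$ with $D(\lambda)<2^{4m}$, collect $\lambda$ and move to $\eta$. The invariant persists because $C(\tau)\le D(\lambda)C(\eta)$.

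If the walk finds neither (H1) nor (H2), it reaches $P\ge2^{20m}$. The collected nodes are pairwise joined by $\vee$, and each has $D<2^{4m}$. Greedily form two groups with products in $[2^{4m},2^{8m})$. The remaining nodes have product greater than $2^{4m}$, which gives (H3).

The walk can be carried out with values truncated at $2^{82m}$. Lemma 5.2 completes the proof. ∎

For an unconditional lower bound we use the strongly exponential bound for monotone formulae of Pitassi and Robere [PR17]. The next proposition is a form of their result. We derive it from a later lifting theorem, using the certificate argument of [HP17].

**Proposition 5.4.** *For all large $m$ there is a 3CNF of size $m$ such that the monotone function*
$$f(z_1,\dots,z_m)=1\quad\text{iff}\quad\bigwedge_{j:\,z_j=0}E_j\text{ is satisfiable}$$
*requires monotone Boolean formulae of size $2^{\Omega(m)}$.*

*Proof.* For all large $n$ there is an unsatisfiable 3CNF with $n$ variables, $O(n)$ clauses and Nullstellensatz degree $d=\Omega(n)$ over a fixed field of characteristic other than $2$ [BI10].

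Substitute a Boolean gadget $g(x_i,y_i)$ for its $i$-th variable and expand into a CNF. If $g$ has rank at least $36\mathrm e\,n/d$, then two players holding $x$ and $y$ need at least $d$ bits of deterministic communication to find a false clause [RMN+20, Theorem 3.1 and Observation 2.1]. Equality on a constant number of bits is such a gadget. We obtain an unsatisfiable CNF with $O(n)$ clauses $A_j(x)\vee B_j(y)$ of constant length.

Let $f'(z)=1$ iff $\bigwedge_{z_j=0}A_j$ is satisfiable. The first player sets $z_j=1$ iff $A_j(x)$ is false, so $f'(z)=1$. The second sets $z'_j=1$ iff $B_j(y)$ is true, so $f'(z')=0$. Any $j$ with $z_j=1$ and $z'_j=0$ names a false clause. By [KW90], monotone formulae for $f'$ therefore have depth $\Omega(n)$. Monotone formulae of size $s$ can be rebalanced to depth $O(\log s)$ [Weg83], so their size is $2^{\Omega(n)}$.

Finally, express each $A_j$ by a constant number of 3-clauses with private auxiliary variables. Choose $n=\Theta(m)$ and repeat clauses to reach size $m$. Then $f'$ arises from $f$ by identifying inputs. ∎

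**Theorem 5.5.** *There is $\varepsilon>0$ with the following property. For every skeleton $\sigma$ of sufficiently large width $w$ there is a formula $\varphi$ with skeleton $\sigma$, of length polynomial in $|\sigma|+w$, such that every equivalent core formula has length at least $2^{\varepsilon w}$.*

*Proof.* Let $m=\lfloor w/82\rfloor$. Apply Theorem 5.3 and Lemma 5.2 to the 3CNF of Proposition 5.4, obtaining $\varphi$, a structure and teams $T_j$.

We claim that for every core formula $\chi$ and all teams $U_0,\dots,U_m$ of this structure, the condition
$$U(z):=U_0\cup\bigcup_{j:\,z_j=0}U_j\ \models\ \chi$$
is computed by a monotone formula in $z$ of size $|\chi|\,m^{O(\log m)}$.

The operators $\wedge$ and $\sqcup$ become AND and OR. For $\Box$, replace each $U_j$ by $R(U_j)$. For $\alpha\vee\cdot$, delete from each $U_j$ the worlds satisfying $\alpha$. Since $\kappa\equiv\kappa\vee\bot$, only $\kappa\vee\kappa'$ remains.

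The 2CNF of Proposition 3.2 has at most $20m$ variables. Each of its possible clauses is present iff one or two specified worlds lie in $U(z)$. This is a monotone condition of size $O(m)$ in the literals $\neg z_j$. The 2CNF is unsatisfiable iff, for some $s$, its implication graph has paths from $x_s$ to $\neg x_s$ and back. Repeated squaring expresses this by a monotone formula of size $m^{O(\log m)}$ in the $\neg z_j$. Its negation is monotone in $z$, which proves the claim.

If $\chi\equiv\varphi$, then for $U_j=T_j$ the monotone formula computes $f$. Hence $|\chi|\ge2^{\Omega(m)}/m^{O(\log m)}=2^{\Omega(w)}$. ∎

Together with Theorem 3.3, this shows that every MDL formula $\psi$ equivalent to this $\varphi$ satisfies $w(\psi)+\log|\psi|=\Omega(w)$. So in general the width cannot be removed by rewriting, except at exponential cost.

A set of skeletons may be sparse or undecidable. We therefore use the exponential time hypothesis (ETH) of [IPZ01] in a non-uniform form that applies at all large sizes.

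> **Non-uniform ETH.** There is $\delta>0$ such that, for all large $m$, every Boolean circuit deciding satisfiability of 3CNFs of size $m$ has at least $2^{\delta m}$ gates.

**Theorem 5.6.** *For every set $\Sigma$ of skeletons the following are equivalent.*

1. *$w(\sigma)=O(\log|\sigma|)$ on $\Sigma$.*
2. *The formulae of $\mathrm{MDL}[\Sigma]$ can be translated into equivalent core formulae in polynomial time.*
3. *The formulae of $\mathrm{MDL}[\Sigma]$ have equivalent core formulae of polynomial length.*

*If these conditions hold, then $\mathrm{MC}(\Sigma)$ is in P. If they fail and non-uniform ETH holds, then $\mathrm{MC}(\Sigma)$ has no algorithm with running time $2^{o(w)}N^{O(1)}$, and in particular it is not in P.*

*Proof.* Item 1 implies item 2 and membership in P by Theorem 3.3. Item 2 implies item 3. If item 3 holds, Theorem 5.5 gives $2^{\varepsilon w}\le(|\sigma|+w)^{O(1)}$ for all $\sigma\in\Sigma$ of large width $w$, and item 1 follows.

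If item 1 fails, there is a sequence in $\Sigma$ along which $w(\sigma)/\log|\sigma|\to\infty$. For $m=\lfloor w(\sigma)/82\rfloor$ we then have $m\to\infty$ and $|\sigma|=2^{o(m)}$. Hard-wire $\sigma$ into the reduction of Theorem 5.3. An algorithm with the stated running time would give circuits of size $2^{o(m)}$ for 3SAT for infinitely many $m$. ∎

## 6 Regular fragments

Fragments are usually specified by a grammar. For this case we obtain a dichotomy that needs no hypothesis. Write $\mathsf d_k$ as a chain of $k+1$ unary nodes above a leaf, so that skeletons are trees over a finite alphabet. A set of skeletons is *regular* if a finite tree automaton recognizes it.

**Definition 6.1** (Patterns). Recall that $\mathsf c=\bullet\sqcup\bullet$, and let
$$\gamma_1=\bullet\sqcup\bullet\sqcup\bullet,\qquad\gamma_2=\mathsf c\vee\mathsf c,\qquad\gamma_3=\Diamond(\mathsf c\wedge\mathsf c).$$
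The six *patterns of order $n$* are
$$\mathsf c^{\vee n},\qquad\Diamond(\mathsf c^{\wedge n}),\qquad\mathsf c^{\wedge n}\vee\mathsf c^{\wedge n}\vee\mathsf c^{\wedge n},\qquad\mathsf c^{\wedge n}\vee\gamma_i^{\wedge n}\quad(i=1,2,3).$$
The *expansion* of a skeleton replaces every $\mathsf d_k$ by $\mathsf c^{\wedge2^k}$. A skeleton *contains* a tree $\rho$ if its expansion can be turned into $\rho$ by repeatedly replacing a subtree by one of its own subtrees. Here the order and bracketing of iterated $\wedge$, $\vee$ and $\sqcup$ are ignored.

Expansion preserves $D$, and every skeleton other than $\bullet$ contains $\mathsf c$.

**Lemma 6.2.** *$K(\tau)\ge2$ iff $\tau$ contains some $\gamma_i$.*

*Proof.* Take a minimal subtree with $K\ge2$. It has $D\ge3$, and its root is $\sqcup$, $\vee$ or $\Diamond$. In the first two cases it contains $\gamma_1$ or $\gamma_2$. In the third, take a minimal subtree with $D\ge3$ in the expansion of the argument. Its root is $\sqcup$, $\vee$ or $\wedge$, so it contains $\gamma_1$, $\gamma_2$ or $\mathsf c\wedge\mathsf c$. The last case yields $\gamma_3$.

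Conversely, the root of an occurrence of $\gamma_i$ is a node of $\tau$ itself. It is labeled $\sqcup$, $\vee$ or $\Diamond$ and has $D\ge3$. Such a node has $K\ge2$, and Lemma 2.5(1) applies. ∎

**Lemma 6.3.** *If $\sigma$ contains no pattern of order $n$, then $w(\sigma)=O(n^4\log|\sigma|)$.*

*Proof.* For a subtree $\tau$, let $a(\tau)$ and $o(\tau)$ be the largest $j$ such that $\tau$ contains $\mathsf c^{\wedge j}$ and $\mathsf c^{\vee j}$, respectively. Both are $0$ for $\bullet$. Let $g(\tau)$ be the largest number of nodes of $\tau$ with $K\ge2$ that are pairwise joined by $\wedge$.

These numbers do not decrease from child to parent. The numbers $a$ and $g$ are superadditive at $\wedge$, and $o$ is superadditive at $\vee$. The first pattern is absent, so $o<n$.

First, $D(\tau)\le|\tau|^{a(\tau)o(\tau)}$. This holds at leaves. It passes through $\wedge$ and $\vee$ by superadditivity, and through $\sqcup$ because $x^j+y^j\le(x+y)^j$ for $j\ge1$. Modalities do not change $D$. Hence $a(\tau)<n$ implies $D(\tau)\le M:=|\sigma|^{n^2}$.

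The second pattern is absent, so every $\Diamond$-node has $D\le M$. Call a $\vee$-node *big* if both children have $a\ge n$. At any other $\vee$-node $\tau$ we have $D(\lambda)\le M$ and $o(\eta)\le o(\tau)-1$.

Next, every subtree $\tau$ without big nodes satisfies
$$K(\tau)\le\big(M^{o(\tau)}|\tau|\big)^{g(\tau)}.$$
This is trivial if $K(\tau)=1$. Otherwise $g(\tau),o(\tau)\ge1$, and we use induction. The cases $\sqcup$, $\wedge$ and $\Box$ are as for $D$. At $\Diamond$ we have $K\le M$. At $\vee$, the decrease of $o$ pays for the factor $D(\lambda)\le M$.

Now consider a child of a big node. It contains no big node, because the third pattern is absent. It has $g<3n$, since otherwise it would contain some $\gamma_i^{\wedge n}$ by Lemma 6.2, and its sibling would complete one of the last three patterns. So it has $K\le M':=(M^n|\sigma|)^{3n}$.

Finally, $C(\tau)\le M^{o(\tau)}M'^2$ for all subtrees $\tau$. At a big node use $C\le K(\lambda)K(\eta)$. At any other $\vee$-node use $C\le D(\lambda)C(\eta)$ and induction. The remaining cases are immediate. Thus $C(\sigma)\le|\sigma|^{O(n^4)}$. ∎

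**Theorem 6.4.** *Let $\Sigma$ be a set of skeletons recognized by a deterministic bottom-up tree automaton with $q$ states.*

1. *If no member of $\Sigma$ contains a pattern of order $4^q$, then $\Sigma$ has logarithmic width and $\mathrm{MC}(\Sigma)$ is in P.*
2. *Otherwise patterns of all orders occur, the width is not logarithmic, and $\mathrm{MC}(\Sigma)$ is NP-complete.*

*Which case holds is decidable from the automaton.*

*Proof.* Item 1 follows from Lemma 6.3 and Theorem 3.3. Containing a fixed pattern is an effectively regular property of trees, which gives decidability.

For item 2, membership in NP is [EL12, Proposition 3.1]. Fix $\sigma\in\Sigma$ and an occurrence of a pattern of order $4^q$ in it. The pattern has at most three iterated parts, each of the form $\rho^{\circ4^q}$ with $\circ\in\{\wedge,\vee\}$. They occupy disjoint subtrees of $\sigma$, so we can enlarge them independently. Each copy of $\rho$ is rooted at a node of $\sigma$ or lies inside an atom. Only in a part $\mathsf c^{\wedge4^q}$ can several copies share an atom.

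If a part $\mathsf c^{\wedge4^q}$ has a copy inside an atom of arity at least $q$, then a state repeats on the chain of that atom. We pump the chain.

In every other case, the copies occupy at least $4^q/2^{q-1}=2^{q+1}$ nodes pairwise joined by $\circ$. These nodes and their lowest common ancestors form a binary tree, which has a path with $q+1$ inner nodes. Two of these inner nodes, $u$ above $v$, receive the same state. Repeat the context between $u$ and $v$. Each repetition contains a copy of $\rho$ in the other child of $u$, and copies from different repetitions are joined by $\circ$.

In this way we compute, in time polynomial in $n$, a skeleton $\sigma_n\in\Sigma$ of size $O(n)$ together with an occurrence of a pattern of order $n$.

Put $n=31m$. A subtree containing $\mathsf c^{\wedge n}$ has $D\ge2^n$. A subtree containing $\gamma_i^{\wedge n}$ has $K\ge2^n$, by Lemmas 6.2 and 2.5(1) and because $K$ is multiplicative at $\wedge$. So the first and third patterns give (H3), the second gives (H1), and the last three give (H2). Lemma 5.2 now reduces 3SAT to $\mathrm{MC}(\Sigma)$.

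The proof of Theorem 5.5 uses only an $m$-configuration. It therefore gives formulae of $\mathrm{MDL}[\Sigma]$ of length polynomial in $m$ whose core equivalents have length $2^{\Omega(m)}$. By Theorem 5.6 the width is not logarithmic. ∎

None of the six families is redundant, since no pattern of order $4$ is contained in a pattern of another family.

Finally, we show that the restriction to structural fragments cannot simply be dropped. The reason is the halving argument of [EL12, Proposition 4.3]: a $\vee$-disjunction of more than $\log|S|$ dependence atoms holds in every team.

**Proposition 6.5.** *Consider the formulae*
$$\bigvee_{i=1}^{\ell}\Big({=}(p_i)\vee(q_{i,1}\sqcup\dots\sqcup q_{i,n_i})\Big),$$
*which are generated by a grammar with two nonterminals. Under ETH, their model checking problem is neither in P nor NP-complete.*

*Proof.* If $\ell>\log|S|$, the formula is true by the halving argument. Otherwise $D\le(2|\varphi|)^{\log|S|}$, and we try all plain disjuncts. This takes quasi-polynomial time, so NP-hardness would contradict ETH.

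Now take a 3CNF of size $\ell^2$ and divide its variables into $\ell$ groups of $\ell$. Use one proposition $q_{i,a}$ for each assignment $a$ to group $i$. The team consists of worlds $(E,b)$, where $E$ is a clause and $b\in\{0,1\}^\ell$. At $(E,b)$, let $p_i$ hold iff $b_i=1$, and let $q_{i,a}$ hold iff $a$ makes a literal of $E$ true.

Whichever constant values are chosen for the atoms ${=}(p_i)$, they cover all worlds except those with the complementary vector $b$. One $q_{i,a}$ per group can cover these remaining worlds iff the 3CNF is satisfiable. The instance has size $2^{O(\ell)}$, so a polynomial algorithm would contradict ETH. ∎

## 7 Conclusion

The width of a skeleton determines the cost of translating its formulae into the core, up to a constant in the exponent and polynomial factors. Under non-uniform ETH it determines the cost of model checking in the same sense. Under this hypothesis the core is therefore, up to polynomial translations, the largest tractable structural fragment (Theorem 5.6). For regular structural fragments, tractability is governed by six families of patterns (Theorem 6.4).

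Three questions remain. The first is to classify fragments that also restrict the plain subformulae, where Proposition 6.5 shows that intermediate complexities appear. The second is to extend the width to inclusion and independence atoms, for which truth no longer passes to subteams. The third is to narrow the gap between the constants in Theorems 3.3 and 5.3.

## References

[BI10] E. Ben-Sasson and R. Impagliazzo. Random CNF's are hard for the polynomial calculus. *Computational Complexity* 19(4), 2010.

[Che17] H. Chen. The tractability frontier of graph-like first-order query sets. *J. ACM* 64(4), 2017.

[DKRV15] A. Durand, Juha Kontinen, N. de Rugy-Altherre and J. Väänänen. Tractability frontier of data complexity in team semantics. arXiv:1503.01144, 2015.

[EL12] J. Ebbing and P. Lohmann. Complexity of model checking for modal dependence logic. *SOFSEM 2012*, LNCS 7147. Numbering follows the extended version, arXiv:1104.1034.

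[FKM25] N. Fröhlich, P. G. Kolaitis and A. Meier. Disjunctions of two dependence atoms. arXiv:2508.16146, 2025.

[Gro07] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54(1), 2007.

[HLSV14] L. Hella, K. Luosto, K. Sano and J. Virtema. The expressive power of modal dependence logic. arXiv:1406.6266, 2014.

[HP17] P. Hrubeš and P. Pudlák. Random formulas, monotone circuits, and interpolation. *FOCS 2017*.

[IPZ01] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4), 2001.

[Kon13] Jarmo Kontinen. Coherence and computational complexity of quantifier-free dependence logic formulas. *Studia Logica* 101(2), 2013.

[KW90] M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.* 3(2), 1990.

[MM19] Y. Mahmood and A. Meier. Parametrised complexity of model checking and satisfiability in propositional dependence logic. arXiv:1904.06107, 2019.

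[MV13] J.-S. Müller and H. Vollmer. Model checking for modal dependence logic: an approach through Post's lattice. arXiv:1303.6424, 2013.

[PR17] T. Pitassi and R. Robere. Strongly exponential lower bounds for monotone computation. *STOC 2017*.

[RMN+20] S. F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere and M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. arXiv:2001.02144, 2020.

[Sev09] M. Sevenster. Model-theoretic and computational properties of modal dependence logic. *J. Logic Comput.* 19(6), 2009.

[Vää08] J. Väänänen. Modal dependence logic. In *New Perspectives on Games and Interaction*, Amsterdam University Press, 2008.

[Weg83] I. Wegener. Relating monotone formula size and monotone depth of Boolean functions. *Inform. Process. Lett.* 16(1), 1983.
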